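# Conditional Posterior Births for Variable Dimension Models: Variance Comparisons for All Square Integrable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Norets (2019) proved that the conditional posterior is the best reversible jump proposal for nested models, for one arrangement of the MCMC blocks and for functions that ignore the last block of parameters. This paper studies the problem without these two restrictions. The competing samplers consist of reversible blocks, one of which moves between adjacent models. That block has a fixed deterministic downward move and goes in each direction with probability at most 1/2.

The main result concerns a weighted sampler that draws births from the conditional posterior, uses its normalizing constant, and has no acceptance step. For every square integrable function, its asymptotic variance is at most the posterior variance of the function plus the asymptotic variance of the corresponding random scan sampler with any proposal. The extra term disappears when both samplers run in continuous time. If all blocks are positive operators, the weighted sampler is also within a factor 2 of every state-independent ordering with the same block frequencies.

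With the acceptance step retained, the conditional posterior is exactly optimal for all square integrable functions in a class of reversible samplers that redraw the last block before and after the jump. For a plain random scan that includes this redraw, the exact worst-case loss in continuous time is found.

**Keywords:** variable dimension model, reversible jump, birth-death process, optimal MCMC, asymptotic variance, Dirichlet form, scan order.

## 1 Introduction

Bayesian analysis of mixtures, series expansions and other models of unknown size requires simulation from a posterior spread over spaces of different dimensions. Reversible jump (Green (1995)), auxiliary priors (Carlin & Chib (1995)) and birth-death processes (Stephens (2000)) all serve this purpose. In each, the user must decide how to draw the parameters that appear when the dimension goes up. Most advice on this choice is heuristic (Brooks et al. (2003)).

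An exception is Theorem 2 of Norets (2019), which concerns nested models with parameters $\theta_{1m}=(\theta_1,\dots,\theta_m)$. It states that proposing $\theta_{m+1}$ from its posterior conditional on $\theta_{1m}$ minimizes the asymptotic variance of sample averages. The function being averaged may not depend on $\theta_m$, and the blocks must be arranged in one particular way. Norets describes a result free of both restrictions as ideal and leaves it open.

Taken literally, that result is false: Section 5 gives a counterexample for each restriction. In a random scan, the obstacle is the acceptance step, which caps the birth rate at states where the larger model is much more probable. The cap can be lifted without increasing the average number of moves, because in equilibrium births are exactly as frequent as deaths. This observation leads to the first two of the four results below. All four hold for every square integrable function and concern the reversible moves between adjacent models defined in Section 2.1.

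* Theorem 1, the main result, treats random scans with arbitrary reversible remaining blocks. A weighted sampler with conditional posterior births is at least as good as every proposal in continuous time. In discrete time, its integrated autocorrelation time exceeds that of any proposal by at most one. For atomless conditional posteriors, it is the unique cheapest reversible birth-death process with the continuous-time property.
* Theorem 2 compares the same sampler with every state-independent order of the blocks that has the same block frequencies. The loss is at most a factor 2 if all blocks are positive operators. A weaker explicit bound holds if the cross-dimensional block is not positive.
* Theorem 3 keeps the acceptance step. It gives exact optimality in a class of reversible samplers that redraw $\theta_m$ on both sides of the jump, and it contains Norets's theorem.
* Theorem 4 keeps the acceptance step in a plain random scan with a Gibbs block for $\theta_m$. It finds the exact worst-case loss in continuous time, which is a factor 2 for the uniform scan. No other proposal has a better guarantee.

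The downward move may be any deterministic map satisfying an absolute continuity condition, so it can change the parameters of the smaller model. Like Norets's optimal algorithm, the weighted sampler needs the conditional posterior and its normalizing constant. Cost is counted in calls to blocks.

Section 2 sets up the model and the competing moves. Section 3 describes the weighted sampler and related work. Section 4 states the theorems, and Section 5 gives examples. Proofs are in the Appendix.

## 2 Model description

Let $\pi$ be the posterior on $\mathcal X=\bigcup_{m\ge1}\{m\}\times\Theta^m$, where each $\Theta^m$ is a Borel subset of a Euclidean space. Let $\mathcal X_+$ be the set of states with $m\ge2$. A *death* takes $y\in\mathcal X_+$ to $\tau y$, where $\tau$ is a fixed measurable map that lowers $m$ by one. A *birth* is the reverse move. In Norets (2019), $\tau$ deletes $\theta_m$. It could also merge the last two components of a mixture.

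Assume throughout that the image of $\pi|_{\mathcal X_+}$ under $\tau$ has a density $c$ with respect to $\pi$. For deletion, this holds whenever the posterior densities are positive. Disintegration gives probability measures $f(x,\cdot)$, carried by $\tau^{-1}(x)$ whenever $c(x)>0$, such that for measurable $F\ge0$

$$\int_{\mathcal X_+}F(\tau y,y)\,\pi(dy)=\int\pi(dx)\,c(x)\int f(x,dy)\,F(x,y).\tag{1}$$

The kernel $f$ is the *conditional posterior*. For deletion and data $Y$, it draws $\theta_{m+1}$ from $p(\theta_{m+1}|Y,m+1,\theta_{1m})$, and

$$c(m,\theta_{1m})=p(Y,m+1,\theta_{1m})/p(Y,m,\theta_{1m}).$$

Let $G$ be the Gibbs block that replaces $y\in\mathcal X_+$ by a draw from $f(\tau y,\cdot)$ and redraws a state with $m=1$ from $\pi(\cdot|m=1)$. For deletion, $G$ redraws $\theta_m$. It is an orthogonal projection in $L^2(\pi)$. In a product of kernels, the leftmost is run first.

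### 2.1 Cross-Dimensional Moves

A *jump kernel* is a $\pi$-reversible Markov kernel $B$ that, from any $x$, makes a death with probability $\delta(x)\le1/2$, makes a birth with probability $\beta(x)\le1/2$, and otherwise stays at $x$. By detailed balance and (1), its birth part is $c(x)\delta(y)f(x,dy)$. Hence, almost everywhere,

$$\beta(x)=c(x)\int\delta(y)f(x,dy)\le\tfrac12\min\{1,c(x)\}.\tag{2}$$

The standard example is the reversible jump kernel $B_q$, which chooses a direction by a fair coin and proposes births from $q(x,\cdot)$. If $\ell$ is the density of the absolutely continuous part of $q(x,\cdot)$ with respect to $f(x,\cdot)$, its death probability is

$$\delta_q(y)=\tfrac12\min\{1,\ell(y)/c(\tau y)\}.\tag{3}$$

Norets's optimal move is $B_f$, which attains equality in (2). Jump kernels also include reversible moves with multiple tries or annealed proposals (Karagiannis & Andrieu (2013)), provided the direction is chosen by a fair coin and every accepted move links some $y$ with $\tau y$.

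### 2.2 Asymptotic Variance

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and let $\mathcal L=\{g\in L^2(\pi):\pi(g)=0\}$. For a stationary chain with kernel $P$, put

$$v(g,P)=\limsup_{n\to\infty}\frac1n\operatorname{var}\sum_{t=1}^ng(X_t).$$

The Dirichlet form of a reversible $P$ is $\mathcal E_P(h)=\langle h,(I-P)h\rangle$. For any nonnegative quadratic form $\mathcal E$, define

$$V(g,\mathcal E)=2\sup_{h\text{ bounded}}\{2\langle g,h\rangle-\mathcal E(h)\}.$$

For reversible $P$ and $g\in\mathcal L$, the upper limit above is a limit and

$$v(g,P)+\|g\|^2=V(g,\mathcal E_P),\tag{4}$$

with infinite values allowed (Appendix A.5). The quantity (4) is also the asymptotic variance of the time average when the transitions of $P$ occur at the events of a unit rate Poisson process.

The Dirichlet form of a jump kernel with death probability $\delta$ is

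$$\mathcal D_\delta(h)=\int_{\mathcal X_+}\delta(y)\{h(y)-h(\tau y)\}^2\,\pi(dy).\tag{5}$$

## 3 Conditional Posterior Births Without an Acceptance Step

Fix $a\in(0,1]$ and a $\pi$-reversible kernel $R$, which stands for all the other blocks. The random scan sampler with jump kernel $B$ is

$$P(B)=aB+(1-a)R.$$

It will be compared with the following sampler. Put $\Lambda(x)=1+a\{c(x)-1\}/2$, so that $\Lambda\ge1/2$.

**Weighted sampler.** From the state $x$, take one of three actions.

1. With probability $ac(x)/\{2\Lambda(x)\}$, move to a draw from $f(x,\cdot)$.
2. With probability $a/\{2\Lambda(x)\}$, move to $\tau x$, or stay at $x$ if $m=1$.
3. With probability $(1-a)/\Lambda(x)$, move to a draw from $R(x,\cdot)$.

Estimate $\pi(g)$ by

$$\hat g_n=\sum_{t=1}^n\frac{g(X_t)}{\Lambda(X_t)}\Big/\sum_{t=1}^n\frac1{\Lambda(X_t)}.$$

Each iteration takes one call to a block and one evaluation of $c$. By (1), $\pi(c)=\pi(\mathcal X_+)$. Thus, although $\Lambda$ can be unbounded,

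$$\bar\Lambda:=\pi(\Lambda)=1-\tfrac a2\,\pi(m=1)\le1.\tag{6}$$

Appendix A.1 shows that the kernel $Q$ of this chain is reversible with respect to $\Lambda\pi/\bar\Lambda$. For $g\in\mathcal L$, define

$$v_\star(g)=\bar\Lambda^2\,v(g/\Lambda,Q).$$

If the chain is stationary and ergodic and $v_\star(g)<\infty$, then $\sqrt n\,\hat g_n$ converges in law to $N(0,v_\star(g))$. This follows from the central limit theorem in Appendix A.5, since the denominator of $\hat g_n$ divided by $n$ tends to $1/\bar\Lambda$.

### 3.1 Continuous-Time Representation

For a bounded $\delta\ge0$ on $\mathcal X_+$, consider the $\pi$-reversible process with deaths at rate $a\delta(y)$, births at rate $ac(x)\delta(y)f(x,dy)$, and calls to $R$ at rate $1-a$. On average it makes $2a\int\delta\,d\pi$ births and deaths per unit of time. The asymptotic variance of its time averages is

$$\sigma^2_\delta(g)=V\big(g,\;a\mathcal D_\delta+(1-a)\mathcal E_R\big).\tag{7}$$

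The proofs use only this formula, which may be taken as the definition.

If $\delta$ is the death probability of a jump kernel $B$, the process is $P(B)$ run on a Poisson clock, and $\sigma_\delta^2(g)=v(g,P(B))+\|g\|^2$. If $\delta\equiv1/2$, it is the weighted sampler with exponential holding times of mean $1/\Lambda$ in place of the weights. Write $\sigma_\star^2$ for (7) in this case.

### 3.2 Previous Literature

The ingredients of the weighted sampler are known. Birth-death processes with a constant death rate go back to Preston (1975). Cappé et al. (2003) replaced holding times by their means in variable dimension problems, and Zanella & Roberts (2019) used similar weights for Gibbs samplers. Livingstone et al. (2025, Proposition 2.2) bound the mean rate of locally balanced processes by a symmetry argument like (6). What is added here is the comparison with all proposals at once at no greater cost, together with its converse.

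Comparison of variances through off-diagonal transitions or Dirichlet forms is due to Peskun (1973), Caracciolo et al. (1990) and Tierney (1998). Leisen & Mira (2008) treat continuous time, and Franks & Vihola (2020) treat importance weights. Maire et al. (2014) and Andrieu & Livingstone (2021) cover cycles of two reversible kernels. None of these orders $B_f$ and $B_q$ for all functions, since their Dirichlet forms are in general not ordered. Gagnon & Doucet (2021) compare reversible and non-reversible jumps that use the same proposal.

The proof of Theorem 2 is a finite-sample Cauchy–Schwarz version of the information bounds that Greenwood et al. (1998) obtained for Gibbs samplers. The factor 2 between random and deterministic sweeps already appears there. Kwon (2026) compares such scans through spectral gaps.

Theorem 3 is an operator form of Norets's observation that, after a Gibbs step, only the total birth probability matters. Jiao et al. (2026) find the same effect for the probability of one of two models. They also show that without the Gibbs step a maximal jump rate does not imply maximal efficiency. Sasli et al. (2026) call the conditional posterior optimal in another sense: the acceptance ratio does not depend on the proposed value.

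## 4 Algorithm Optimality

### 4.1 Random Scans

**Theorem 1.** *Let $a\in(0,1]$ and let $R$ be any $\pi$-reversible kernel.*

*(i) For every jump kernel $B$ and every $g\in\mathcal L$,*

$$\sigma_\star^2(g)\le v(g,P(B))+\|g\|^2\qquad\text{and}\qquad v_\star(g)=\bar\Lambda\{\sigma_\star^2(g)-\pi(g^2/\Lambda)\}.\tag{8}$$

*Consequently,*

$$v_\star(g)\le v(g,P(B))+\|g\|^2,\tag{9}$$

*and the last term can be dropped if $g=0$ wherever $c>1$.*

*For the remaining parts, suppose that $f(x,\cdot)$ has no atoms for almost every $x$ with $c(x)>0$.*

*(ii) A bounded $\delta\ge0$ satisfies $\sigma_\delta^2(g)\le v(g,P(B_q))+\|g\|^2$ for all $q$ and all $g\in\mathcal L$ if and only if $\delta\ge1/2$ almost everywhere on $\mathcal X_+$.*

*(iii) If $c\le1$ almost everywhere, then $B_f$ minimizes $v(g,P(B))$ over jump kernels for all $g\in\mathcal L$. Otherwise no jump kernel does.*

The first inequality in (8) is exact optimality in continuous time. The competitor may be tailored to $g$, while the weighted sampler does not depend on $g$. No Gibbs block is required. Dividing (9) by $\|g\|^2$ gives the statement about autocorrelation times made in the Introduction. Section 5.3 shows that the coefficient of $\|g\|^2$ in (9) cannot be lowered.

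Part (ii) singles out the conditional posterior. Among the processes of Section 3.1 that match every proposal, $\delta\equiv1/2$ is the only one with the least mean number of moves, and its births are drawn from $f$. Part (iii) decides, under the atomless assumption, exactly when Norets's own move is optimal for all functions in a random scan.

### 4.2 Arbitrary Order of Blocks

Let $K_0=B$ be a jump kernel, and let $K_1,\dots,K_r$ be $\pi$-reversible kernels. A *schedule* is a deterministic or random sequence $i_1,i_2,\dots$ in $\{0,\dots,r\}$, chosen without reference to the states. That is, given the schedule, $X_0\sim\pi$ and $(X_t)$ is a Markov chain whose $t$th transition is $K_{i_t}$. Assume that

$$\frac1n\sum_{t=1}^n\Pr(i_t=i)\to a_i\quad\text{for each }i,\qquad a_0>0.$$

Let $S_n=\sum_{t=0}^nw_{nt}\,g(X_t)$, where the weights sum to one and may depend on the schedule but not on the states. This allows, for example, recording the state only at the end of each sweep. Put

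$$\underline v(g)=\liminf_{n\to\infty}n\,\mathrm E S_n^2.$$

The weighted sampler is run with $a=a_0$ and $R=\sum_{i\ge1}a_iK_i/(1-a)$, or $R=I$ if $a=1$. It therefore depends on the schedule only through the frequencies.

**Theorem 2.** *For every such schedule and weights, every jump kernel $B$ and every $g\in\mathcal L$, the following hold.*

*(i) If the spectra of $K_0,\dots,K_r$ lie in $[-\rho,1]$ with $0\le\rho<1$, then*

$$v_\star(g)\le\sigma_\star^2(g)\le\frac{2}{1-\rho}\,\underline v(g).$$

*(ii) If $K_1,\dots,K_r$ are positive operators, then, with no condition on the spectrum of $B$,*

$$v_\star(g)\le\sigma_\star^2(g)\le\Big(2+\frac1a\Big)\Big(\underline v(g)+\frac{\|g\|^2}a\Big).$$

Gibbs blocks are positive. So is any reversible block that stays put with probability at least 1/2 from every state. For such blocks, no choice of order and proposal improves on the weighted sampler by more than a factor 2, however many blocks there are. Section 5.3 shows that this factor cannot be lowered. The constant in (ii) is not claimed to be sharp.

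### 4.3 Samplers That Keep the Acceptance Step

The next two results concern Norets's move $B_f$.

**Theorem 3.** *Let $R$ be $\pi$-reversible and $a\in(0,1]$. Let $A$ be any kernel that preserves $\pi$, with time reversal $A^*$, and put*

$$\bar P(B)=a\,AGBGA^*+(1-a)R.$$

*For every jump kernel $B$ and every $g\in\mathcal L$, the following hold.*

*(i) $v(g,\bar P(B_f))\le v(g,\bar P(B))$.*

*(ii) For $P_0(B)=G(R+B)/2$,*

$$v(g,P_0(B_f))^{1/2}\le v(g,P_0(B))^{1/2}+2\|g-Gg\|.$$

*(iii) If $|q(x,C)-f(x,C)|\le\varepsilon<1$ for all $x$ and measurable $C$, then*

$$v(g,\bar P(B_q))+\|g\|^2\le(1-\varepsilon)^{-1}\{v(g,\bar P(B))+\|g\|^2\}.$$

When $\tau$ is deletion and $R$ updates $\theta_{1m-1}$, the kernel $P_0(B_q)$ is the sampler (11) of Norets (2019). His Theorem 2 is the case $g=Gg$ of (ii). Part (i) covers $G(R+B)G/2$, so one more Gibbs draw per iteration makes the conditional posterior exactly optimal for all functions. The kernel $A$ can be a sweep through reversible blocks in any order, in which case $A^*$ is the reversed sweep. Part (iii) bounds the loss from an approximate proposal.

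**Theorem 4.** *Let $a,b>0$ with $a+b\le1$, and put*

$$P_1(B)=aB+bG+(1-a-b)R,\qquad s=\frac a{2b},\qquad\kappa=1+\frac s2+\sqrt{s+\frac{s^2}4}.$$

*(i) For every $\pi$-reversible $R$, every jump kernel $B$ and every $g\in\mathcal L$,*

$$v(g,P_1(B_f))+\|g\|^2\le\kappa\,\{v(g,P_1(B))+\|g\|^2\}.$$

*(ii) For every $\kappa'<\kappa$, there are a posterior on two nested models and a reversible $R$ with the following property. For every jump kernel $B_0$, there are $q$ and $g\in\mathcal L$ such that*

$$v(g,P_1(B_0))+\|g\|^2>\kappa'\,\{v(g,P_1(B_q))+\|g\|^2\}.$$

Thus the conditional posterior minimizes the worst-case loss among jump kernels. If the jump and the Gibbs block are used equally often, then $\kappa=2$.

## 5 Simple Illustrations

In all examples, $\tau$ is deletion.

### 5.1 Functions of the Last Block

Let model 1 consist of a single state $o$, let $\theta_2\in\{1,\dots,N\}$, and let $\pi$ be uniform on these $N+1$ states. Let $z$ be the state with $\theta_2=1$. Take $g=1_z-1_o$, and let $q$ always propose $z$.

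For $a=1$, formula (7) gives $\sigma_\delta^2(g)=\|g\|^2/\delta(z)$. Since $\delta_f(z)=1/(2N)$, $\delta_q(z)=1/2$ and $\Lambda(z)=1/2$,

$$v(g,B_f)=(2N-1)\|g\|^2,\qquad v(g,B_q)=\|g\|^2,\qquad v_\star(g)<\|g\|^2.$$

The gain from removing the acceptance step is therefore unbounded.

Next take $N=2$ and Norets's arrangement $P_0$ with $R=I$. Put $u=Gg$, so that $\langle g,u\rangle=\frac34\|g\|^2$. Direct calculation gives $P_0u=\frac58u$ for both proposals. It also gives $P_0g=ku$, with $k=\frac58$ for $f$ and $k=\frac12$ for $q$. Summing the autocovariances yields $v(g,P_0)=(1+4k)\|g\|^2$, so

$$v(g,P_0(B_f))=\tfrac72\|g\|^2>3\|g\|^2=v(g,P_0(B_q)).$$

The restriction on $g$ in Norets's theorem cannot simply be dropped.

### 5.2 A Deterministic Order

Let $m$ be uniform on $\{1,\dots,M\}$ with $M\ge3$. Given $m$, let $\theta_1,\dots,\theta_m$ be independent fair signs. Let $R$ change the sign of $\theta_1$ when $m\ge2$ and do nothing when $m=1$. Consider the sweep $P=GBR$, and let $q$ always propose $+1$.

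The functions $\psi(m)\theta_1$ with $\psi(1)=0$ form an invariant subspace. Let $T$ be the symmetric matrix on $\{2,\dots,M\}$ whose nonzero entries are $T_{m,m\pm1}=T_{MM}=1/2$. On this subspace, $P$ acts as $-T$ for $B_f$ and as $-(I+T)/2$ for $B_q$.

Take $g=(-1)^m\theta_11\{m\ge2\}$, which does not depend on $\theta_m$. For $B_q$, the restricted operator has spectrum in $[-1,0]$, so $v(g,P)\le\|g\|^2$. For $B_f$, we have $\langle g,(I-P)g\rangle=3\|g\|^2/\{2(M-1)\}$. Jensen's inequality applied to the spectral measure then gives

$$v(g,P)\ge\tfrac13(4M-7)\|g\|^2.$$

In a fixed order, $B_f$ can thus lose an unbounded factor even for the functions in Norets's theorem.

### 5.3 Sharpness of the Constants

For (9), take $a=1$ and four states. The states $x_1=(1,0)$ and $x_2=(2,0,0)$ have mass $\varepsilon$ each, and $(2,0,1)$ and $(3,0,0,1)$ share the rest equally. Let $q$ always propose $0$, and let $g=1_{x_2}-1_{x_1}$. By (4) and (7),

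$$\sigma_\star^2(g)=v(g,B_q)+\|g\|^2=2\|g\|^2.$$

As $\varepsilon\to0$, we have $\bar\Lambda\to1$ and $\Lambda(x_1),\Lambda(x_2)\to\infty$. By (8), $\{v_\star(g)-v(g,B_q)\}/\|g\|^2\to1$.

For the factor 2 in Theorem 2(i), take one model with a standard bivariate normal posterior of correlation $\varrho$, so that $B=I$. Alternate the two Gibbs blocks, insert $B$ with frequency $a<1$, and weight the Gibbs steps equally and the idle steps by zero. Let $g$ be the sum of the coordinates. The successive draws form an autoregression with coefficient $\varrho$, so

$$\underline v(g)=\frac{4(1+\varrho)}{(1-a)(1-\varrho)}.$$

Since $Rg=(1+\varrho)g/2$, we get $\sigma_\star^2(g)=2\underline v(g)$ and $v_\star(g)=(2-a)\underline v(g)-\|g\|^2$. The ratio $v_\star/\underline v$ tends to 2 as $a\to0$ and $\varrho\to1$.

## 6 Conclusion

Reversible jump with conditional posterior proposals is not optimal for all functions and all arrangements of blocks. For random scans, conditional posterior births without the acceptance step match every jump kernel for every square integrable function. This holds exactly in continuous time and up to the posterior variance in discrete time. With positive blocks, the same sampler is within a factor 2 of every state-independent order with the same block frequencies.

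The weighted sampler needs $f$ and $c$ exactly. They are available in conjugate models, such as the normal regression in Norets (2019), but not in his mixture of experts. Schedules that depend on the state, including lifted samplers, are not covered.

## A Appendix. Proofs and Auxiliary Results

### A.1 Proof of Theorem 1

**Part (i).** A jump kernel has $\delta\le1/2$, so $\mathcal E_{P(B)}\le a\mathcal D_{1/2}+(1-a)\mathcal E_R$ by (5). Lemma 1(a) in Appendix A.6 and (4) give the inequality in (8).

The measure $\Lambda(x)\pi(dx)Q(x,dy)$ is the sum of four parts:

* the births, $\frac a2\pi(dx)c(x)f(x,dy)$;
* the deaths, which are the image of $\frac a2\pi|_{\mathcal X_+}$ under $x\mapsto(x,\tau x)$;
* a measure on the diagonal, from action 2 at $m=1$;
* $(1-a)\pi(dx)R(x,dy)$.

The first two are mirror images by (1), and the last two are symmetric. Hence $Q$ is reversible with respect to $\tilde\pi=\Lambda\pi/\bar\Lambda$, with Dirichlet form $\{a\mathcal D_{1/2}+(1-a)\mathcal E_R\}/\bar\Lambda$.

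Under $\tilde\pi$, the function $g/\Lambda$ has mean zero and second moment $\pi(g^2/\Lambda)/\bar\Lambda$, which is finite because $\Lambda\ge1/2$. Also $\tilde\pi(hg/\Lambda)=\langle g,h\rangle/\bar\Lambda$. Applying (4) to $Q$ gives

$$v(g/\Lambda,Q)+\pi(g^2/\Lambda)/\bar\Lambda=\sigma_\star^2(g)/\bar\Lambda,$$

which is the identity in (8).

Since $v_\star\ge0$ and $\bar\Lambda\le1$, it follows that $v_\star(g)\le\sigma_\star^2(g)-\pi(g^2/\Lambda)$. This proves (9). If $g=0$ wherever $c>1$, then $\Lambda\le1$ wherever $g\ne0$, so $\pi(g^2/\Lambda)\ge\|g\|^2$ and the last term of (9) can be dropped.

**Part (ii).** Sufficiency follows from $\delta\ge1/2\ge\delta_q$ and Lemma 1(a). For necessity, suppose that $\delta<1/2$ on a set $Z_0\subset\{m\}\times\Theta^m$ of positive probability, where $m\ge2$.

First shrink $Z_0$. For each dyadic cube $C$ in model $m$, let

$$Z_C=\{y\in Z_0\cap C:\ c(\tau y)f(\tau y,C)\le1\}.$$

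By (1), for almost every $y$ the number $c(\tau y)$ is finite and $f(\tau y,\cdot)$ has no atoms. For such $y$, $f(\tau y,C)\to0$ as $C$ shrinks to $y$. The countably many sets $Z_C$ therefore cover almost all of $Z_0$, and one of them, say $Z$, has $\pi(Z)>0$.

Since $f(x,\cdot)$ is carried by $\tau^{-1}(x)$, the definition of $Z$ gives $c(x)f(x,Z)\le1$. Hence

$$q(x,dy)=\{c(x)1_Z(y)+1-c(x)f(x,Z)\}\,f(x,dy)$$

is a probability kernel. By (3), $\delta_q=1/2$ on $Z$.

Let $h$ be the indicator of $Z\cup\tau^{-1}Z\cup\tau^{-2}Z\cup\cdots$. Then $h(y)\ne h(\tau y)$ exactly when $y\in Z$, so

$$\mathcal D_\delta(h)=\int_Z\delta\,d\pi<\tfrac12\pi(Z)=\mathcal E_{B_q}(h).$$

Thus $a\mathcal D_\delta(h)+(1-a)\mathcal E_R(h)<\mathcal E_{P(B_q)}(h)$. For $g=(I-P(B_q))h$, Lemma 1(b) gives $\sigma_\delta^2(g)>v(g,P(B_q))+\|g\|^2$.

**Part (iii).** If $c\le1$ almost everywhere, then $\delta_f=1/2$ almost everywhere, and (8) shows that $B_f$ is optimal. Conversely, a jump kernel that is optimal for all $g$ has $\delta=1/2$ almost everywhere by part (ii). Then (2) gives $c/2=\beta\le1/2$ almost everywhere. ∎

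### A.2 Proof of Theorem 2

Assume that $\underline v=\underline v(g)$ is finite, since otherwise only $v_\star\le\sigma_\star^2$ is claimed. By Theorem 1(i),

$$v_\star(g)\le\sigma_\star^2(g)\le V(g,\mathcal E_{P(B)}),\qquad\text{where }P(B)=\sum_ia_iK_i.$$

It suffices to bound the last quantity. We use the implication

$$\langle g,\phi\rangle^2\le\Gamma\,\mathcal E_{P(B)}(\phi)\ \text{ for all bounded }\phi\quad\Longrightarrow\quad V(g,\mathcal E_{P(B)})\le2\Gamma,\tag{10}$$

which follows from $2\sqrt{\Gamma\mathcal E}-\mathcal E\le\Gamma$.

Fix $n$ and condition on the schedule. Define $h_n=w_{nn}g$ and $h_{t-1}=w_{n,t-1}g+K_{i_t}h_t$ for $t=n,\dots,1$. Summing these relations gives

$$S_n=h_0(X_0)+\sum_{t=1}^n\{h_t(X_t)-K_{i_t}h_t(X_{t-1})\},\qquad g=h_0+\sum_{t=1}^n(I-K_{i_t})h_t.\tag{11}$$

The terms in braces are martingale differences, and each $X_t$ has law $\pi$. Therefore

$$\mathrm E(S_n^2\mid\text{schedule})=\|h_0\|^2+\sum_{t=1}^n\langle h_t,(I-K_{i_t}^2)h_t\rangle.\tag{12}$$

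Suppose that $\psi\in L^2(\pi)$ and constants $\gamma_i\ge0$ satisfy

$$\langle\psi,(I-K_i)h\rangle^2\le\gamma_i\,\langle h,(I-K_i^2)h\rangle\quad\text{for all }h\in L^2(\pi)\text{ and all }i.\tag{13}$$

Take the inner product of the second identity in (11) with $\psi$. By (12), (13) and the Cauchy–Schwarz inequality,

$$|\langle g,\psi\rangle|\le\mathrm E(S_n^2\mid\text{schedule})^{1/2}\Big(\|\psi\|^2+\sum_{t=1}^n\gamma_{i_t}\Big)^{1/2}.$$

Average over the schedule and apply Cauchy–Schwarz again. Letting $n\to\infty$ along a subsequence that attains $\underline v$ gives

$$\langle g,\psi\rangle^2\le\underline v\,\sum_ia_i\gamma_i.\tag{14}$$

**Part (i).** By the spectral theorem, $I-K_i^2\ge(1-\rho)(I-K_i)$. Cauchy–Schwarz for the form $\mathcal E_{K_i}$ then gives (13) with $\gamma_i=\mathcal E_{K_i}(\psi)/(1-\rho)$. Taking $\psi=\phi$ in (14) yields the premise of (10) with $\Gamma=\underline v/(1-\rho)$.

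**Part (ii).** Split $\phi=\psi+e$, where $\psi=(I+B)\phi/2$ and $e=(I-B)\phi/2$. Then $\langle\psi,(I-B)h\rangle=\frac12\langle\phi,(I-B^2)h\rangle$. By Cauchy–Schwarz for $I-B^2$, condition (13) holds for $i=0$ with

$$\gamma_0=\tfrac14\langle\phi,(I-B^2)\phi\rangle=\langle\psi,e\rangle=\tfrac12\mathcal E_B(\phi)-\|e\|^2.$$

Since $\gamma_0\ge0$, we also have $\|e\|^2\le\mathcal E_B(\phi)/2$. For $i\ge1$, take $\gamma_i=\mathcal E_{K_i}(\psi)$, as in part (i) with $\rho=0$. By (14),

$$|\langle g,\phi\rangle|\le\underline v^{1/2}\{a\gamma_0+(1-a)\mathcal E_R(\psi)\}^{1/2}+\|g\|\,\|e\|.$$

Write the last product as $(\|g\|/\sqrt a)(\sqrt a\,\|e\|)$ and apply Cauchy–Schwarz to obtain

$$\langle g,\phi\rangle^2\le\Big(\underline v+\frac{\|g\|^2}a\Big)\Big\{\frac a2\mathcal E_B(\phi)+(1-a)\mathcal E_R(\psi)\Big\}.\tag{15}$$

Because $R$ is positive, $\mathcal E_R(e)\le\|e\|^2$. Hence $\mathcal E_R(\psi)^{1/2}\le\mathcal E_R(\phi)^{1/2}+\{\mathcal E_B(\phi)/2\}^{1/2}$, and Cauchy–Schwarz gives

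$$(1-a)\mathcal E_R(\psi)\le\Big(1+\frac{1-a}{2a}\Big)\{(1-a)\mathcal E_R(\phi)+a\mathcal E_B(\phi)\}.$$

The braces in (15) are therefore at most $\{1+1/(2a)\}\,\mathcal E_{P(B)}(\phi)$. Now apply (10). ∎

### A.3 Proof of Theorem 3

**Part (i).** The kernel $\bar P(B)$ is self-adjoint, hence reversible. For bounded $h$, put $u=GA^*h$. Then

$$\mathcal E_{\bar P(B)}(h)=a\,\mathcal E_B(u)+a(\|h\|^2-\|u\|^2)+(1-a)\mathcal E_R(h).\tag{16}$$

The last two terms are nonnegative and do not depend on $B$.

On $\mathcal X_+$ we have $u(y)=U(\tau y)$, where $U(x)=\int f(x,dy)\,A^*h(y)$. By (5), (1) and (2),

$$\mathcal E_B(u)=\int\beta(x)\{U(x)-u(x)\}^2\,\pi(dx).\tag{17}$$

The kernel $B_f$ maximizes $\beta$ almost everywhere by (2). Hence $\mathcal E_{\bar P(B)}\le\mathcal E_{\bar P(B_f)}$, and Lemma 1(a) with (4) proves the claim.

**Part (ii).** Now put $u=Gg$. For $k\ge1$, the operator $P_0(B)^k$ has $G$ as its leftmost factor, so

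$$\langle g-u,P_0(B)^k(g-u)\rangle=0.$$

Thus $n^{-1/2}\sum_{t\le n}(g-u)(X_t)$ has standard deviation $\|g-u\|$ for every $n$. By the triangle inequality, each of $v(g,P_0(B))^{1/2}$ and $v(u,P_0(B))^{1/2}$ is at most the other plus $\|g-u\|$.

Since $u=Gu$, its autocovariances under $P_0(B)$ equal those under $\frac12GBG+\frac12GRG$. Part (i), with $A=I$ and $GRG$ in place of $R$, gives $v(u,P_0(B_f))\le v(u,P_0(B))$. Combining these inequalities proves the claim.

**Part (iii).** The assumption means that $\int\min\{1,\ell(y)\}f(x,dy)\ge1-\varepsilon$. By (2), (3) and $\min\{c,\ell\}\ge\min\{1,c\}\min\{1,\ell\}$, the birth probability of $B_q$ satisfies

$$\beta_q(x)=\tfrac12\int\min\{c(x),\ell(y)\}f(x,dy)\ge\tfrac12(1-\varepsilon)\min\{1,c(x)\}\ge(1-\varepsilon)\beta(x).$$

By (16) and (17), $\mathcal E_{\bar P(B_q)}\ge(1-\varepsilon)\mathcal E_{\bar P(B)}$. Apply Lemma 1(a). ∎

### A.4 Proof of Theorem 4

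First note that

$$\kappa=\max_{(\mu,\eta)\ne0}\frac{s(\mu+\eta)^2+\eta^2}{s\mu^2+\eta^2}.\tag{18}$$

Indeed, in the coordinates $(\sqrt s\,\mu,\eta)$, this ratio is the Rayleigh quotient of a symmetric matrix with trace $2+s$ and determinant $1$. Its larger eigenvalue is $\kappa$.

**Part (i).** Fix a bounded $h$. For each $x$, put $d(y)=h(y)-h(x)$ and

$$\mu=\int d(y)f(x,dy),\qquad\eta^2=c(x)\int\{d(y)-\mu\}^2f(x,dy),\qquad\nu(dy)=2c(x)\delta(y)f(x,dy),$$

with $\eta\ge0$. The measure $\nu$ satisfies $\nu\le c(x)f(x,\cdot)$ and has mass $2\beta(x)\le1$. For $B_f$, it equals $\min\{1,c(x)\}f(x,\cdot)$. By (1) and (5),

$$\mathcal E_{P_1(B)}(h)=b\int\Big\{s\int d(y)^2\,\nu(dy)+\eta^2\Big\}\pi(dx)+H(h).\tag{19}$$

Here $H(h)\ge0$ collects the contributions of $R$ and of $G$ on model 1. It does not depend on $B$.

If $c(x)\le1$, then $B_f$ has the largest possible $\nu$ and so maximizes the expression in braces. If $c(x)>1$, Minkowski's inequality in $L^2(\nu)$ gives

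$$\int d(y)^2\,\nu(dy)\le(|\mu|+\eta)^2,$$

while for $B_f$ the same integral is at least $\mu^2$. By (18), in both cases the expression in braces for $B$ is at most $\kappa$ times the one for $B_f$. Hence $\mathcal E_{P_1(B)}\le\kappa\,\mathcal E_{P_1(B_f)}$, and Lemma 1(a) applies.

**Part (ii).** Let model 1 be a single state $o$. In model 2, let $\theta_2$ be uniform on $[0,1]$. Choose the model probabilities so that $c(o)=N$, a positive integer, and take $R=I$.

For a jump kernel $B_0$, the measure $\nu$ at $o$ has mass at most one. Among the $N$ intervals of length $1/N$ that partition $[0,1]$, some interval $J$ therefore has $\nu(J)\le1/N$. Let $q$ be uniform on $J$. By (3), the measure $\nu$ for $B_q$ is $q$ itself.

Let $(\mu,\eta)$ attain the maximum in (18). Put $h(o)=0$ and $h=\mu+\eta1_J(\theta_2)$ on model 2. Then $H(h)=0$, and (19) gives

$$\frac{\mathcal E_{P_1(B_q)}(h)}{\mathcal E_{P_1(B_0)}(h)}\ge\frac{s(\mu+\eta)^2+\eta^2(1-1/N)}{s\mu^2+s(\mu+\eta)^2/N+\eta^2(1-1/N)}.$$

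The right side does not depend on $B_0$ and tends to $\kappa$ as $N\to\infty$. Choose $N$ so that it exceeds $\kappa'$, and apply Lemma 1(b) with $g=(I-P_1(B_q))h$. ∎

### A.5 Standard Facts About Reversible Kernels

Let $P$ be reversible, and let $g$ be square integrable with mean zero under the stationary law. Let $\xi_g$ be the spectral measure of $g$. The following facts can be found in Kipnis & Varadhan (1986) and Tierney (1998). The limit defining $v(g,P)$ exists in $[0,\infty]$, and

$$v(g,P)=\int_{[-1,1]}\frac{1+\lambda}{1-\lambda}\,\xi_g(d\lambda).$$

If this is finite and the stationary chain is ergodic, then $n^{-1/2}\sum_{t\le n}g(X_t)$ converges in law to $N(0,v(g,P))$.

By the spectral theorem,

$$\int\frac{\xi_g(d\lambda)}{1-\lambda}=\sup_{h\in L^2}\{2\langle g,h\rangle-\mathcal E_P(h)\}.$$

The upper bound on the supremum is Cauchy–Schwarz, and it is approached by $h=\{(1+\varepsilon)I-P\}^{-1}g$ as $\varepsilon\downarrow0$. The expression in braces is continuous in $h$, so the supremum can be restricted to bounded functions. This proves (4).

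### A.6 Auxiliary Results

**Lemma 1.** *Let $\mathcal E$ and $\mathcal E'$ be nonnegative quadratic forms on the bounded measurable functions.*

*(a) If $\mathcal E\le k\mathcal E'$ for some $k>0$, then $V(g,\mathcal E')\le kV(g,\mathcal E)$ for all $g\in\mathcal L$.*

*(b) Let $P$ be $\pi$-reversible, let $h$ be bounded with $\mathcal E_P(h)>0$, and put $g=(I-P)h$. Then $g\in\mathcal L$,*

$$V(g,\mathcal E_P)=2\mathcal E_P(h),\qquad\text{and}\qquad\frac{V(g,\mathcal E')}{V(g,\mathcal E_P)}\ge\frac{\mathcal E_P(h)}{\mathcal E'(h)},$$

*where the right side is infinite if $\mathcal E'(h)=0$.*

*Proof.* For (a), every bounded $\phi$ satisfies

$$2\langle g,\phi\rangle-\mathcal E'(\phi)\le k\{2\langle g,\phi/k\rangle-\mathcal E(\phi/k)\}.$$

Take the supremum over $\phi$.

In (b), $g$ is bounded and has mean zero. The equality follows from

$$2\langle g,\phi\rangle-\mathcal E_P(\phi)=\mathcal E_P(h)-\mathcal E_P(\phi-h).$$

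Restricting the supremum in $V(g,\mathcal E')$ to multiples of $h$ gives $V(g,\mathcal E')\ge2\mathcal E_P(h)^2/\mathcal E'(h)$, which is the stated inequality. ∎
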